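# Model-Free Pricing in Locally Differentially Private Data Markets: Minimax Regret against the Best Rule on Perturbed Records

Claude

*Autonomous unpublished manuscript*

**Abstract**—An untrusted collector who sees only perturbed records must base his prices on them. We show that he needs no model of the owners' costs to compete with the best such pricing rule. Owners hold $n$-bit records and release them through a fixed, public, finite-output channel with $\epsilon$-local differential privacy (LDP). They keep each trading decision with probability $(1+\kappa)/2$ and flip it otherwise. Their records and costs form an arbitrary sequence fixed in advance. Against all functions from perturbed records to prices, the collector can attain regret $\tilde{\mathcal O}(\sqrt\kappa\,(1+\chi n)^{1/4}T^{3/4})$ in $T$ rounds, where $\chi=(e^\epsilon-1)^2/e^\epsilon$. Without perturbation, the worst-case regret is linear for $2^n$ rounds. A lower bound for a hashing channel matches our rate up to logarithms, provided that $n$ is large enough for the given $\epsilon$ and $T$ lies between an explicit threshold and $2^{n-8}$. It holds even for i.i.d. owners with a known linear cost. The upper bound is information-theoretic, and we do not give an efficient implementation.

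**Index Terms**—Local differential privacy, personal data market, dynamic pricing, minimax regret

## 1 Introduction

Personal data markets let individuals sell their records to a collector. An owner's *data cost*, the least payment she would accept, is private and may depend on what her record says. Low offers lose trades and high offers lose profit, so the collector has to learn his prices while trading.

When the collector is untrusted, each owner perturbs her record under LDP before it leaves her device. The collector sees what he pays, so a price computed from the raw record would leak further information. Xiao, Li and Zhang [1] build this constraint into their market. In its exploitation phase, the collector publishes a rule that maps perturbed records to prices, and owners perturb their decisions as well. They give a regret bound of $\tilde{\mathcal O}(T^{5/6})$ over $T$ records. It requires linear costs, i.i.d. records with a well-conditioned second-moment matrix, and sales in bundles of at least $T^{1/3}$ records.

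Other guarantees for contextual pricing mostly fall into two categories. One assumes a parametric model [2], [3]. The other assumes smoothness, and its regret exponent tends to one as the dimension grows [4], [5]. Neither assumption is easy to defend for privacy costs, since one sensitive attribute can change an owner's cost abruptly.

We ask whether a collector who knows nothing about costs, and buys one record at a time, can earn as much as the best pricing rule. On raw records he cannot, because each of the $2^n$ records may need its own price. Perturbed records can be even more numerous. Nevertheless, LDP makes the problem learnable. The output distributions of all records overlap, so a rule's prices on a small random sample of outputs nearly determine its profit from every possible owner. Our contributions are as follows.

- For every fixed $\epsilon$-LDP channel, the collector has a strategy with regret $\tilde{\mathcal O}(\sqrt\kappa(1+\chi n)^{1/4}T^{3/4})$ on every owner sequence fixed in advance (Theorem 2). The bound does not depend on the number of channel outputs.
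- For the worst channel, the dependence on $T$, $n$, $\epsilon$ and $\kappa$ is optimal up to a factor $\mathcal O(\log^{3/2}T)$ in the parameter range (5) (Theorem 3). In that range, a known linear cost model does not improve the worst-case rate.
- Under $(\epsilon,\delta)$-LDP the upper bound gains a term $\mathcal O(\kappa\delta T\log T)$. A term $\Omega(\kappa\delta T)$ is unavoidable for $T\le2^n$ (Proposition 2).

Our benchmark differs from that of [1], which is a collector who knows each cost. The exponents $3/4$ and $5/6$ are therefore not directly comparable. Proposition 1 shows that the cost-aware benchmark is unattainable when records are sold singly.

## 2 System Model and Problem Formulation

### 2.1 System Model

Records belong to a set $\mathcal X$ with $|\mathcal X|\le2^n$, where $n\ge1$. A public channel $Q(y|x)$ maps a record to a *report* in a finite set $\mathcal Y$. The collector values report $y$ at a known amount $v(y)\in[0,1]$.

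Owner $t$ has a record $x_t$ and a cost $c_t\in[0,1]$. The sequence $(x_t,c_t)_{t\le T}$ is arbitrary and is fixed before trading starts. It may also be drawn at random, which covers i.i.d. owners. Round $t$ has four steps.

1. The collector publishes a rule $\pi_t:\mathcal Y\to[0,1]$, possibly chosen at random.
2. The owner draws $y_t\sim Q(\cdot|x_t)$ and reads her price $p_t=\pi_t(y_t)$.
3. She keeps the raw decision $\mathbf 1\{p_t\ge c_t\}$ with probability $(1+\kappa)/2$ and flips it otherwise. The result is $a_t$.
4. If $a_t=1$, she delivers $y_t$ and receives $p_t$, and the collector observes $O_t=(y_t,p_t)$. Otherwise he observes only $O_t=\bot$.

Here $\kappa\in(0,1]$, and $\kappa=1$ means that decisions are not perturbed. Owners follow the protocol. The probability of a trade and the expected profit are

$$A(c,p)=\tfrac{1-\kappa}{2}+\kappa\mathbf 1\{p\ge c\},\qquad r(c,y,p)=(v(y)-p)A(c,p).$$

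### 2.2 Preliminaries

**Definition 1.** *$Q$ is $(\epsilon,\delta)$-LDP if $Q(E|x)\le e^\epsilon Q(E|x')+\delta$ for all $x,x'\in\mathcal X$ and $E\subseteq\mathcal Y$. It is $\epsilon$-LDP if $\delta=0$.*

We write $\chi=(e^\epsilon-1)^2/e^\epsilon$. It has order $\epsilon^2$ for $\epsilon\le1$ and order $e^\epsilon$ for $\epsilon\ge1$. Mutual information $I$ is measured in nats.

**Lemma 1.** (Donsker–Varadhan; see [6, Ch. 4]). *Let $U,W$ be finite random variables, and let $\mathbb E_\otimes$ denote expectation under the product of their marginals. For every $f(U,W)$ and $\lambda>0$,*

$$\lambda\,\mathbb Ef\le I(U;W)+\ln\mathbb E_\otimes e^{\lambda f}.\tag{1}$$

Since $e^u\le1+u+u^2$ for $u\le1$, it follows that

$$\mathbb Ef\le\mathbb E_\otimes[f+\lambda f^2]+I(U;W)/\lambda\qquad\text{whenever }\lambda f\le1.\tag{2}$$

### 2.3 Problem Statement

**Guarantees for data owners.** If $\kappa=\tanh(\epsilon'/2)$, sequential composition [7] makes each round $(\epsilon+\epsilon',\delta)$-LDP in the pair $(x_t,c_t)$, whatever rule is published. If $\kappa=1$, no owner sells below cost. If $\kappa<1$, a flipped rejection costs her at most $(1-\kappa)/2$ in expectation. A flat participation fee of that size makes her expected payoff non-negative. The fee is the same for all rules, so we omit it.

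**Goal of the collector.** The collector minimizes the regret

$$R(T)=\sup_{\pi:\mathcal Y\to[0,1]}\sum_{t=1}^T\sum_yQ(y|x_t)\,r(c_t,y,\pi(y))-\mathbb E\sum_{t=1}^Ta_t(v(y_t)-p_t).$$

The supremum is over all functions. For i.i.d. owners, the expected benchmark is at least the profit of any collector who knows their distribution. One cannot ask to match a collector who knows each cost.

**Proposition 1.** *Let $Q$ be $\epsilon$-LDP, $|\mathcal X|\ge2$ and $v\equiv1$. There is an i.i.d. population, with costs determined by records, on which every collector earns at least $\kappa e^{-\epsilon}T/4$ less in expectation than the offers $p_t=c_t$ would.*

**Organization.** Section 3 presents the algorithm, Section 4 analyzes it under a prior, and Section 5 gives the minimax bounds. All proofs are in the Appendix.

## 3 Online Learning Algorithm for the Collector

Let $K=2^J$ with an integer $J\ge1$, and put

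$$\bar p=\frac{2\kappa}{1+\kappa},\qquad\mathcal P=\{j\bar p/K:1\le j\le K\},\qquad V=\kappa+\bar p\le\min\{3\kappa,2\}.$$

Let $\pi^*:\mathcal Y\to\mathcal P$ be the most profitable grid rule for the owner sequence, with ties broken in a fixed way.

**Lemma 2.** *The function $r(c,y,\cdot)$ varies by at most $V$ on $[0,\bar p]$, and no price above $\bar p$ is better than price $0$. The total profit of $\pi^*$ is within $VT/K$ of the supremum in $R(T)$.*

On the grid, $A(c,\cdot)$ takes at most $K+1$ forms. When analyzing grid rules, we therefore treat $c$ as taking at most $K+1$ values.

### 3.1 A Naive Approach

Running EXP4 [8] over all grid rules gives regret $\mathcal O(\sqrt{KT|\mathcal Y|\ln K}+T/K)$. This is vacuous until $T$ exceeds $|\mathcal Y|$.

A better idea is to describe $\pi^*$ by its prices on $m$ random reports. The following count is only motivation. Accuracy $\gamma$ takes about $m=n/\gamma^2$ reports and $K=1/\gamma$ prices. Learning the description costs about $\sqrt{KTm}$, and balancing this against $\gamma T$ gives the exponent $4/5$.

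This count charges every sampled report for the whole grid. A choice among $2^\ell$ price ranges costs about $2^\ell$ to explore, but refining such a range matters only when the owner's cost lies in it. Fine choices should thus need fewer sampled reports than coarse ones.

### 3.2 Our Algorithm

We first give the collector an arbitrary prior over owner sequences. Section 5 removes it. In each round, let $\mu_y$ be the posterior distribution of $\pi^*(y)$.

For $0\le\ell\le J$, define a partition $\mathcal C_\ell(y)$ of $\mathcal P$ into intervals, called *cells*. Cut $\mathcal P$ into $2^\ell$ blocks of equal size. Then cut immediately before and after each quantile

$$q_i=\min\{p\in\mathcal P:\mu_y([0,p])\ge i2^{-\ell}\},\qquad1\le i<2^\ell.$$

Let $\xi_{y,\ell}$ be the distribution that picks uniformly among the cells of positive $\mu_y$-mass and then draws from $\mu_y$ conditioned on that cell.

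**Algorithm 1: Multiscale posterior pricing (MPP)**

*Input:* a prior, $K=2^J$, and $\eta=\kappa J/K\le1/2$. In each round $t$:

1. Compute $\mu_y(p)=\Pr[\pi^*(y)=p\mid O_1,\dots,O_{t-1}]$ for all $y,p$.
2. Set $\tilde\mu_y=(1-\eta)\mu_y+\frac\eta J\sum_{\ell=1}^J\xi_{y,\ell}$.
3. Draw $\pi_t(y)\sim\tilde\mu_y$ independently for each $y$, and publish $\pi_t$.
4. Observe $O_t$.

MPP is Thompson sampling with a little forced exploration at every scale.

## 4 Analysis of One Trading Round

Fix a round and condition on the earlier observations. Write $(x,c)$ for the current owner and $O$ for the current observation.

For $\mu_y(p)>0$ and $0\le\ell<J$, let $C'$ and $C$ be the cells containing $p$ in $\mathcal C_{\ell+1}(y)$ and $\mathcal C_\ell(y)$. Draw $p'\sim\mu_y(\cdot|C')$ and $p''\sim\mu_y(\cdot|C)$ independently, and define

$$D_\ell(c,y,p)=\mathbb E_{p',p''}\big[r(c,y,p')-r(c,y,p'')\big],$$

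$$s_\ell(c,y,p)=\mathbb E_{p',p''}\big[\operatorname{sgn}(p'-p'')\,(A(c,p')-A(c,p''))+|p'-p''|\,A(c,p'')\big].$$

The *increment* $D_\ell$ is the gain from locating $p$ one level more precisely. The *spread* $s_\ell$ bounds the increment. It is also linear in $A(c,\cdot)$, which lets the collector estimate it from trades.

**Lemma 3.** *The partitions are nested, and $\mathcal C_\ell(y)$ has at most $3\cdot2^\ell$ cells. Moreover, $|D_\ell|\le s_\ell\le V$, and for all $c,y$,*

$$\sum_{\ell=0}^{J-1}D_\ell(c,y,p)=r(c,y,p)-\sum_u\mu_y(u)r(c,y,u),\tag{3}$$

$$\sum_p\mu_y(p)D_\ell(c,y,p)=0,\qquad\sum_p\mu_y(p)s_\ell(c,y,p)\le V2^{-\ell}.\tag{4}$$

### 4.1 Stage I: Replacing the Best Rule by a Sample

Fix a record $x_0$ and let $\nu=Q(\cdot|x_0)$. Draw $Y_1,Y_2,\dots$ i.i.d. from $\nu$, independently of the owners and the trading. We call $Z_i=(Y_i,\pi^*(Y_i))$ an *anchor* and put $S_i=(Z_1,\dots,Z_i)$. The anchors exist only in the analysis, and the same ones serve in every round.

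Let $\omega_i(y,p)=\Pr[\pi^*(y)=p\mid S_{i-1}]$. Then $\omega_1(y,p)=\mu_y(p)=\mathbb E\,\omega_i(y,p)$. For a function $F(c,y,p)$, define

$$\langle F\rangle_*=\mathbb E\sum_yQ(y|x)F(c,y,\pi^*(y)),\qquad\langle F\rangle_i=\mathbb E\sum_{y,p}Q(y|x)\,\omega_i(y,p)F(c,y,p).$$

The first expression uses the best rule. The second uses only what $i-1$ anchors reveal about it. Put

$$\Gamma=\ln(K+1)+\chi\ln\big(|\mathcal X|(K+1)\big).$$

**Lemma 4.** *If $Q$ is $(\epsilon,\delta)$-LDP, then for every $\alpha\in(0,1]$ and integer $m\ge1$,*

$$\langle D_\ell\rangle_*\le\frac1m\sum_{i=1}^m\langle D_\ell+9\alpha s_\ell\rangle_i+\frac{4V\Gamma}{\alpha m}+22\delta V.$$

This is the only step of the upper bound that uses the privacy of $Q$.

### 4.2 Stage II: Learning about the Sample

If knowing the anchors would raise the collector's profit, the current round must be informative about them.

**Lemma 5.** *For $\alpha\in(0,1]$, $F=D_\ell+9\alpha s_\ell$ and every $i\ge1$,*

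$$\langle F\rangle_i\le\langle F\rangle_1+\frac{60\eta}{J}+\frac{240J2^\ell}{\eta}\,I(S_{i-1};O).$$

### 4.3 Combining the Two Stages

At level $\ell$ we take $\alpha=2^\ell/K$ and about $\Gamma K^2/2^\ell$ anchors. Over all rounds, the collector learns at most $\ln K$ nats per anchor. The number of anchors thus cancels the factor $2^\ell$ in Lemma 5, and every level contributes the same bound.

**Theorem 1.** *If $Q$ is $(\epsilon,\delta)$-LDP, then for every prior, the regret of MPP averaged over that prior is at most*

$$\frac{104\kappa JT}{K}+\frac{480J^2\Gamma K^3}{\kappa}+66\kappa\delta JT.$$

## 5 Theoretical Analysis

**Regret without a prior.** Theorem 1 holds for all priors, including those with correlated owners. The minimax theorem then yields our main result.

**Theorem 2.** *Let $Q$ be $(\epsilon,\delta)$-LDP and $T\ge3$. There is a randomized strategy, depending only on $Q,v,\kappa,T$ and the parameters $\epsilon,\delta,n$, such that for every owner sequence fixed in advance,*

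$$R(T)\le1200\sqrt\kappa\,(1+\chi n)^{1/4}\,T^{3/4}(\ln T)^{3/2}+66\kappa\delta T\ln T.$$

For constant $\epsilon$ and $\delta=0$, the average profit is within $\gamma$ of the best rule's after $\tilde{\mathcal O}(n/\gamma^4)$ rounds, even if no report ever occurs twice.

**Personal privacy budgets.** In [1], owners choose their own budgets and disclose them. The same proof covers a finite menu of choices. Let $\Lambda=\sum_y\max_xQ(y|x)$, the exponential of the maximal leakage [9].

**Corollary 1.** *For every channel, Theorem 2 holds with $1+\chi n$ replaced by $\Lambda n$ and without the $\delta$ term. If each owner's channel is fixed in advance among $M$ public $\epsilon$-LDP channels and is named in her report, this quantity is at most $Me^\epsilon(n+\log_2M)$.*

**Optimality.** The hard channel is a hashing scheme in the style of [10], [11].

**Theorem 3.** *Let $n\ge64$ be an integer, $0<\epsilon\le(n\ln2)/4$ and $v\equiv1$. There is an $\epsilon$-LDP channel on at most $2^n$ records with the following property. For all $\kappa\in(0,1]$ and $T\le2^{n-8}$, every strategy has, on some i.i.d. population,*

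$$\mathbb ER(T)\ge\frac1{700}\min\Big\{\kappa(1-e^{-\epsilon})T,\ \sqrt\kappa\,(\chi n)^{1/4}T^{3/4}\Big\}.$$

*This holds even if the cost is a known multiple of one bit of the record, and even if the collector sees every report before pricing it.*

Consequently, the minimax regret for the worst $\epsilon$-LDP channel is $\tilde\Theta(\sqrt\kappa(\chi n)^{1/4}T^{3/4})$ whenever

$$n\ge\max\Big\{64,\ \frac1\chi,\ \frac{4\epsilon}{\ln2}\Big\},\qquad\frac{e^{2\epsilon}n}{\kappa^2\chi}\le T\le2^{n-8}.\tag{5}$$

For budgets $\epsilon,\epsilon'\le1$, this rate is $\tilde\Theta(\sqrt{\epsilon\epsilon'}\,n^{1/4}T^{3/4})$. The hard instance has only two useful prices. In this range, a continuum of prices and arbitrary costs therefore add only a logarithmic factor.

**Why is privacy needed?** Records released in the clear cannot be priced without a model.

**Proposition 2.** *Let $v\equiv1$ and $T\le|\mathcal X|$. Let $Q$ output the record with probability $\delta$ and a blank symbol otherwise, so that $Q$ is $(0,\delta)$-LDP. Every strategy has $R(T)\ge\kappa\delta T/4$ on some sequence.*

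The case $\delta=1$ is a market without record perturbation.

**Discussion.** The strategy in Theorem 2 solves a finite but very large zero-sum game, and we make no claim about its running time. Theorem 3 concerns the worst channel, and particular channels may allow lower regret. Outside (5), our bounds need not match. We do not treat owners who manipulate the protocol or whose arrival depends on earlier prices.

## 6 Related Work

### 6.1 Pricing under Privacy

Ghosh and Roth [12] and Nissim, Vadhan and Xiao [13] study the purchase of data when costs are themselves sensitive. Their concern is incentives rather than regret. Fallah et al. [14] characterize the surplus attainable when market segments are randomly masked, without learning. Cummings et al. [15] learn segmentations from noisy types, with sample bounds polynomial in the number of types. Our bound involves only the logarithm of that number. Our trading protocol is the exploitation phase of [1], with single records and a general channel.

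### 6.2 Private Learning and Bandit Methods

Locally private linear contextual bandits admit $\sqrt T$ regret [2], [3]. There the action may depend on the raw context, and the rewards must follow the model. Private nonparametric pricing [5] assumes smooth demand and has dimension-dependent exponents. We know of no earlier tight bound for unrestricted rules on privatized contexts.

The proof builds on several known ideas. Charging regret to information is due to Russo and Van Roy [16], and Dong and Van Roy [17] apply it to a compressed target. The passage from Bayesian to adversarial regret follows [18]. Chaining over scales appears in [19], [20]. The averaging in Lemma 4 is the pinning argument of [21], [22], and summarizing by a small sample is familiar from private query release [23]. Our addition is to use privacy to compress the best rule, with a sample that shrinks as the price scale becomes finer.

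## 7 Conclusions

In a market with a fixed LDP channel, the collector can learn to match the best pricing rule without any cost model. In the range (5), the worst-case regret is $\tilde\Theta(\sqrt\kappa(\chi n)^{1/4}T^{3/4})$, both for arbitrary costs and for known linear ones. Efficient algorithms for commonly used channels, and the exact rate when $\chi n<1$, remain open.

## Appendix

### A. Proofs of Propositions 1 and 2

Let $c^\circ=\kappa/(1+\kappa)$, and consider costs in $\{0,c^\circ\}$ with $v\equiv1$.

- A price of at least $c^\circ$ earns at most $1/2$ from either type, with equality at $c^\circ$.
- A lower price earns at most $(1+\kappa)/2$ from cost $0$ and at most $(1-\kappa)/2$ from cost $c^\circ$, with equality at price $0$.

For Proposition 1, take two equally likely records $x,x'$ with these two costs. Compared with $p=c$, every price gains nothing on either type and loses at least $\kappa/2$ on one of them. The loss per round is therefore at least $\frac\kappa4\sum_y\min\{Q(y|x),Q(y|x')\}\ge\kappa e^{-\epsilon}/4$.

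For Proposition 2, take distinct records and independent uniform costs in $\{0,c^\circ\}$. Each $c_t$ is independent of $p_t$, so the collector earns at most $1/2$ per round. The rule that prices $x_t$ at $c_t$ and the blank at $c^\circ$ earns $1/2+\kappa\delta/4$ per round on average. ∎

### B. Proofs of Lemmas 2 and 3

We suppress $c$ and $y$. The identity

$$r(p')-r(p'')=(v-p')(A(p')-A(p''))+(p''-p')A(p'')\tag{6}$$

shows that $r$ varies by at most $V$ on $[0,\bar p]$. If $p>v\bar p$, then

$$r(p)\le v(1-\bar p)\tfrac{1+\kappa}2=v\tfrac{1-\kappa}2\le r(0).$$

If $p\le v\bar p$, round it up to a grid price $p^+$. Since $v-p\ge0$ and $A$ is nondecreasing, $r(p^+)\ge r(p)-\bar p/K$. This proves Lemma 2.

Every cut at level $\ell$ is also made at level $\ell+1$, and there are at most $3(2^\ell-1)$ cuts at level $\ell$. The partition $\mathcal C_0$ has one cell and $\mathcal C_J$ consists of singletons, so the sum in (3) telescopes. Identity (6) and the monotonicity of $A$ give $|D_\ell|\le s_\ell\le V$. If $p\sim\mu_y$, then $p'$ and $p''$ both have law $\mu_y$, which gives the first part of (4).

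A cell with several prices contains no quantile, so its mass is at most $2^{-\ell}$. Indeed, with a larger mass the distribution function would cross some $i2^{-\ell}$, $1\le i<2^\ell$, within the cell. On a singleton cell, $s_\ell=0$. On any other cell, $s_\ell$ is at most the increase of $A$ over the cell plus the cell's width. These bounds sum to at most $\kappa+\bar p=V$ over all cells, which gives the second part of (4). ∎

### C. Proof of Lemma 4

Write $D=D_\ell$ and $s=s_\ell$. Let $k=k_x(y)$ be the ratio $Q(y|x)/\nu(y)$ clipped to $[e^{-\epsilon},e^\epsilon]$, with $k=1$ where $\nu(y)=0$. Applying Definition 1 to the sets where $Q(y|x)>e^\epsilon\nu(y)$ and where $Q(y|x)<e^{-\epsilon}\nu(y)$ gives

$$\sum_y|Q(y|x)-\nu(y)k_x(y)|\le2\delta.\tag{7}$$

For a function $f(x,c,y,p)$, put

$$[f]_*=\mathbb Ef(x,c,Z_i),\qquad[f]_i=\mathbb E\sum_{y,p}\nu(y)\omega_i(y,p)f(x,c,y,p),\qquad\overline{[f]}=\frac1m\sum_{i=1}^m[f]_i.$$

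The value $[f]_*$ does not depend on $i$. Given $S_{i-1}$, the anchor $Z_i$ has law $\nu(y)\omega_i(y,p)$. Thus $[f]_i$ is the mean of $f$ when $(x,c)$ and $Z_i$ are made conditionally independent given $S_{i-1}$.

Apply (2) conditionally on $S_{i-1}$ and average over $i$. The chain rule gives

$$\sum_{i=1}^mI\big((x,c);Z_i\mid S_{i-1}\big)=I\big((x,c);S_m\big)\le h_1:=\ln\big(|\mathcal X|(K+1)\big).$$

Hence, whenever $\lambda f\le1$,

$$[f]_*\le\overline{[f+\lambda f^2]}+\frac{h_1}{\lambda m}.\tag{8}$$

If $f$ does not depend on $x$, the same argument applied to $c$ alone replaces $h_1$ by $h_0:=\ln(K+1)$. Note that $\Gamma=h_0+\chi h_1$. Put $\beta=e^\epsilon-1$, so that $|k-1|\le\beta$.

*Case 1: $\epsilon>1$.* Take $f=kD$ and $\lambda=\alpha e^{-\epsilon}/V$. Then $\lambda f\le1$ and $\lambda f^2\le\alpha ks$. Since $e^\epsilon\le3\chi$,

$$[kD]_*\le\overline{[k(D+\alpha s)]}+\frac{3V\chi h_1}{\alpha m}.$$

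*Case 2: $\epsilon\le1$ and $\alpha<\beta$.* Apply (8) to $f=D$ with $\lambda=\alpha/V$, and to $f=(k-1)D$ with $\lambda=\alpha/(\beta^2V)$. Both times, $\lambda f\le1$ and $\lambda f^2\le\alpha s$. Adding the results and using $\beta^2\le e\chi$,

$$[kD]_*\le\overline{[kD+2\alpha s]}+\frac{V(h_0+e\chi h_1)}{\alpha m}.$$

*Case 3: $\epsilon\le1$ and $\alpha\ge\beta$.* Now $|kD-D|\le\alpha s$. The function $f=D+\alpha s$ dominates $kD$, does not depend on $x$, and satisfies $|f|\le2s$. With $\lambda=\alpha/(4V)$ we have $\lambda f\le1$ and $\lambda f^2\le\alpha s$, so

$$[kD]_*\le\overline{[D+2\alpha s]}+\frac{4Vh_0}{\alpha m}\le\overline{[kD+3\alpha s]}+\frac{4Vh_0}{\alpha m}.$$

In Cases 2 and 3 we have $s\le eks$, and $3e<9$. So in every case,

$$[kD]_*\le\overline{[k(D+9\alpha s)]}+\frac{4V\Gamma}{\alpha m}.$$

By (7), replacing $\nu k$ by $Q$ changes the left side by at most $2\delta V$ and the right side by at most $20\delta V$. ∎

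### D. Proof of Lemma 5

All sums over prices range over the support of $\mu_y$, which almost surely contains that of $\omega_i(y,\cdot)$. Let $C'_p$ and $C_p$ be the cells of $p$ at levels $\ell+1$ and $\ell$.

In the definition of $F$, the coefficients of $A(c,p')$ and $A(c,p'')$ have magnitude at most $10$ and $19$. Therefore

$$F(c,y,p)=\sum_uw(y,p,u)A(c,u),\qquad|w(y,p,u)|\le20\big(\mu_y(u|C'_p)+\mu_y(u|C_p)\big),$$

where $w$ does not depend on $c$. Put $W(y,u)=\sum_p\omega_i(y,p)w(y,p,u)$, a function of $S_{i-1}$. Then

$$|W(y,u)|\le20\mu_y(u)\left(\frac{\omega_i(y,C'_u)}{\mu_y(C'_u)}+\frac{\omega_i(y,C_u)}{\mu_y(C_u)}\right)\le\frac{40\mu_y(u)}{\mu_y(C'_u)}.\tag{9}$$

Define $g(S_{i-1},O)=W(y,u)/\tilde\mu_y(u)$ if $O=(y,u)$, and $g=0$ if $O=\bot$. Given the owner sequence and the anchors,

$$\Pr[O=(y,u)]=Q(y|x)\,\tilde\mu_y(u)A(c,u).$$

Hence $\mathbb Eg=\langle F\rangle_i$. Since $W$ is linear in $\omega_i$ and $\mathbb E\omega_i=\omega_1$, the product of the laws of $S_{i-1}$ and $O$ gives $\mathbb E_\otimes g=\langle F\rangle_1$.

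Exploration at level $\ell+1$ ensures

$$\tilde\mu_y(u)\ge\frac{\eta}{6J2^\ell}\cdot\frac{\mu_y(u)}{\mu_y(C'_u)},$$

so $|g|\le240J2^\ell/\eta$. For the second moment, use $\tilde\mu_y\ge\mu_y/2$, $A\le1$ and the first inequality in (9):

$$\mathbb E_\otimes g^2\le1600\sum_y\mathbb E[Q(y|x)]\sum_{j\in\{\ell,\ell+1\}}\ \sum_{\substack{C\in\mathcal C_j(y)\\ \mu_y(C)>0}}\frac{\mathbb E[\omega_i(y,C)^2]}{\mu_y(C)}.$$

Each ratio is at most one, because $\mathbb E[\omega_i(y,C)^2]\le\mathbb E\,\omega_i(y,C)=\mu_y(C)$. The two levels have at most $9\cdot2^\ell$ cells, so $\mathbb E_\otimes g^2\le14400\cdot2^\ell$. Now apply (2) with $\lambda=\eta/(240J2^\ell)$. ∎

### E. Proofs of Theorems 1 and 2 and Corollary 1

*Theorem 1.* Take $\alpha_\ell=2^\ell/K$ and $m_\ell=\lceil\Gamma K^22^{-\ell}\rceil$. As $\Gamma\ge1$, we have $2^\ell m_\ell\le2\Gamma K^2$. Lemmas 4 and 5, together with (4) and $I(S_{i-1};O)\le I(S_{m_\ell};O)$ for $i\le m_\ell$, give

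$$\langle D_\ell\rangle_*\le\frac{13V}K+22\delta V+\frac{60\eta}J+\frac{240J2^\ell}\eta I(S_{m_\ell};O).$$

By (3) and Lemma 2, the conditional regret of the round against $\pi^*$ is at most $\eta V+\sum_\ell\langle D_\ell\rangle_*$.

Now average over histories and sum over rounds. The reports $Y_i$ are independent of the observations, so

$$\sum_{t=1}^TI(S_m;O_t\mid O_{<t})=I\big(\pi^*(Y_1),\dots,\pi^*(Y_m);O_{\le T}\mid Y_1,\dots,Y_m\big)\le m\ln K\le mJ.$$

The average regret against $\pi^*$, plus the discretization error $VT/K$, is thus at most

$$T\Big(\frac{14VJ}K+22\delta VJ+62\eta\Big)+\frac{480J^3\Gamma K^2}\eta.$$

Substitute $V\le3\kappa$ and $\eta=\kappa J/K$. ∎

*Theorem 2.* Consider the game in which the collector picks a deterministic grid strategy and an opponent picks a sequence of records and cost classes. The collector's loss is his regret against $\pi^*$. Both players have finitely many choices.

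A mixed strategy of the opponent is a prior, and MPP is a mixed response to it. By von Neumann's minimax theorem and the preceding proof, a single mixed strategy satisfies the bound of Theorem 1 on every sequence.

Let $N=1+\chi n$. Since $\ln(K+1)\le1.1J$, we have $\Gamma\le2JN$. Put

$$K_0=\Big(\frac{\kappa^2T}{N\ln^2T}\Big)^{1/4},\qquad R_0=\frac{\kappa T\ln T}{K_0}=\sqrt\kappa\,N^{1/4}T^{3/4}(\ln T)^{3/2}.$$

If $K_0\ge2$, choose $K$ to be the power of two in $(K_0/2,K_0]$. Then $J\le\ln T$, and the first two terms of Theorem 1 are at most $208R_0$ and $960R_0$. If $K_0<2$, always post price $0$. By Lemma 2, the regret is at most $3\kappa T\le6R_0$. ∎

*Corollary 1.* Draw the anchors from $\nu(y)=\max_xQ(y|x)/\Lambda$, discarding reports that never occur. Then $k=Q/\nu$ lies in $[0,\Lambda]$ and needs no clipping. Case 1 of Appendix C uses only these bounds on $k$. With $\lambda=\alpha/(\Lambda V)$, it proves Lemma 4 for $\delta=0$ and $\Gamma=\Lambda h_1$, and $1\le\Gamma\le2J\Lambda n$. The rest of the proof is unchanged.

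For a menu, append the channel's index to both the record and the report. Each channel contributes at most $e^\epsilon$ to $\Lambda$. ∎

### F. Proof of Theorem 3

**The channel.** Let $B=\lfloor e^\epsilon\rfloor$ and $L=\lfloor2^{n-1}/B\rfloor$. A record is a triple $(j,z,b)\in[B]\times[L]\times\{\pm1\}$. A report is a pair $(j',\sigma)\in[B]\times\{\pm1\}^L$. Define

$$Q(j',\sigma\mid j,z,b)=\frac{1+(e^\epsilon-1)\mathbf 1\{j'=j,\ \sigma_z=b\}}{2^L\big(B+(e^\epsilon-1)/2\big)}.$$

This channel is $\epsilon$-LDP. Put $\rho=(e^\epsilon-1)/(2B+e^\epsilon-1)$. From $e^\epsilon/2\le B\le e^\epsilon$ we get

$$\rho\ge(1-e^{-\epsilon})/3,\qquad B\rho^2\ge\chi/18.\tag{10}$$

**The population.** Let $G=2^{\lfloor n/4\rfloor}\ge2^{16}$ and

$$m=\Big\lceil\sqrt{40\kappa^2\rho^2T/(B\ln G)}\Big\rceil\le3\sqrt T.$$

The hypotheses give $mG\le2^{3n/4-2}\le L$. Fix $m$ disjoint groups of size $G$ in $[L]$. For each $j$, form a set $\Omega_j$ by choosing one uniform element from each group, with all choices independent. Write $\Omega=(\Omega_j)_j$.

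Given $\Omega$, owners are i.i.d. The index $j$ is uniform, $z$ is uniform in $\Omega_j$, and $b$ is an independent uniform sign. The cost is $0$ if $b=1$ and $c^\circ=\kappa/(1+\kappa)$ if $b=-1$. Summing over $j$ and $z$ gives

$$\Pr[b,y\mid\Omega]=\frac{1+\rho\,b\,h(y)}{2|\mathcal Y|},\qquad h(j',\sigma)=\frac1m\sum_{z\in\Omega_{j'}}\sigma_z.$$

So $y$ is uniform for every $\Omega$. Given $y$, a price below $c^\circ$ leads to a trade with probability $(1+\kappa\rho h(y))/2$. Any other price does so with probability $(1+\kappa)/2$ and earns at most $1/2$.

**Regret in one round.** Fix $t$. Let $\psi(y)=1$ if the collector would price $y$ below $c^\circ$, and $\psi(y)=-1$ otherwise. Since $\mathbb E_yh=0$, his profit is at most $\frac12+\frac{\kappa\rho}4\mathbb E_y[\psi h]$.

The rule that posts $0$ when $h>0$, and $c^\circ$ otherwise, earns $\frac12+\frac{\kappa\rho}4\mathbb E_y|h|$. Hölder's inequality gives $\mathbb E_y|h|\ge(\mathbb E_yh^2)^{3/2}/(\mathbb E_yh^4)^{1/2}\ge1/\sqrt{3m}$. The expected regret of the round against this rule is therefore at least

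$$\frac{\kappa\rho}4\Big(\frac1{\sqrt{3m}}-\mathbb E[\psi h]\Big).\tag{11}$$

**Information.** Reveal every pair $(y,a)$ to the collector, and compare with a reference market in which $h\equiv0$. The divergence of $\mathrm{Bernoulli}((1+u)/2)$ from $\mathrm{Bernoulli}(1/2)$ is at most $u^2$. Each round thus contributes at most $\kappa^2\rho^2\mathbb E_yh^2=\kappa^2\rho^2/m$ to the divergence between the transcripts. The reference does not depend on $\Omega$, so the chain rule and data processing give

$$I(\Omega;\psi)\le\frac{T\kappa^2\rho^2}m\le\frac{mB\ln G}{40}.\tag{12}$$

**Bounding the correlation.** Put $\hat\psi_j(z)=\mathbb E_\sigma[\psi(j,\sigma)\sigma_z]$. Bessel's inequality gives $\sum_z\hat\psi_j(z)^2\le1$. Hence the set $E_j=\{z:\hat\psi_j(z)>1/(4\sqrt m)\}$ has at most $16m$ elements.

Let $U=\sum_j|\Omega_j\cap E_j|$. Splitting each sum according to membership in $E_j$ and applying Cauchy–Schwarz twice,

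$$\mathbb E_y[\psi h]=\frac1{Bm}\sum_j\sum_{z\in\Omega_j}\hat\psi_j(z)\le\frac1{4\sqrt m}+\frac1m\sqrt{\frac UB}.\tag{13}$$

Take $\lambda=\frac12\ln G\ge5.5$. For fixed $\psi$ and independent $\Omega$, the variable $U$ is a sum of independent indicators with total mean at most $16mB/G$. Therefore

$$\ln\mathbb E_\otimes e^{\lambda U}\le16mB/\sqrt G\le mB/16.$$

By (1) and (12), $\mathbb EU\le mB(\frac1{20}+\frac1{88})\le mB/16$. Then (13) and Jensen's inequality give $\mathbb E[\psi h]\le1/(2\sqrt m)$.

**Conclusion.** By (11), the regret averaged over $\Omega$ is at least $\kappa\rho T/(52\sqrt m)$, so some $\Omega$ attains this bound. If $m=1$, then (10) makes it at least $\kappa(1-e^{-\epsilon})T/156$. Otherwise $m\le2\sqrt{40\kappa^2\rho^2T/(B\ln G)}$. Using (10) and $\ln G\ge n/7$, the regret is then at least

$$\frac{(\kappa^2B\rho^2\ln G)^{1/4}\,T^{3/4}}{52\sqrt2\cdot40^{1/4}}\ge\frac{\sqrt\kappa\,(\chi n)^{1/4}\,T^{3/4}}{700}.\qquad∎$$
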